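# THE POWER OF THE SIXTH NODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shub and Smale give a machine over the reals a "sixth node", which replaces an approximate zero by its associated zero. We show that with Moore–Penrose Newton and one spare variable, this node decides the elementary theory of the reals, with real parameters, in polynomial time (exact arithmetic at unit cost). It is called only on quadratic systems, at points which pass the α-test. For rational data, it is EXPSPACE-hard to decide whether such a point lies on the stable manifold of a given zero. In contrast, for square systems with nonsingular zeros the node adds nothing to polynomial time on binary inputs, for machines with rational constants.

## 1. Introduction.

### 1A. The Sixth Node Revisited.

Let $f:\mathbb R^n\to\mathbb R^m$, $n\ge m$, be a polynomial map. Where $Df(x)$ is surjective, with Moore–Penrose inverse $Df(x)^\dagger$, put $N_f(x)=x-Df(x)^\dagger f(x)$ and

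$$\gamma(f,x)=\max_{k>1}\Big\|Df(x)^\dagger\frac{D^kf(x)}{k!}\Big\|^{\frac1{k-1}},\qquad \alpha(f,x)=\|N_f(x)-x\|\,\gamma(f,x).$$

A point $x_0$ is an *approximate zero*, with *associated zero* $\zeta$, if the iterates $x_k=N_f^k(x_0)$ converge to the zero $\zeta$ and

$$(*)\qquad \|x_{k+1}-x_k\|\le 2^{1-2^k}\|x_1-x_0\|\quad\text{for all }k.$$

By Theorem C1 of Shub–Smale [1996], hereafter Bez IV, this holds if $\alpha(f,x_0)<\alpha_0$, a universal constant.

Bez IV adds to the machines of Blum–Shub–Smale [1989] a sixth type of node, which passes from $x_0$ to $\zeta$. The node is offered as a convenience, one that could probably be removed from the estimates of that paper. We ask what else a machine can do with it.

Our machines do exact arithmetic and comparisons at unit cost. A *call* gives the node the full list of coefficients of $f$ and an approximate zero, and it is charged the length of these data. Two kinds of calls will be used, both with $f:\mathbb R^{n+1}\to\mathbb R^n$. In a *quadratic call* the equations have degree at most 2. In a *homogeneous call* they are homogeneous of degree 2 or 3. These are the settings of Theorems C3 and C2 of Bez IV. Throughout, $\eta$ is a fixed rational number with $0<\eta<\alpha_0$, and $\ell\ge2$ is the size of the input.

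**Theorem A.** *The following are decided in polynomial time by machines with a sixth node. Every call satisfies $\alpha(f,x)<\eta$, and the calls may be taken all quadratic or all homogeneous.*

(a) *Given a first order formula $\varphi(X_1,\dots,X_n)$ of the theory of ordered fields and $x\in\mathbb R^n$, is $\varphi(x)$ true? The machine has only rational constants.*

(b) *Any problem that an ordinary machine over $\mathbb R$ decides in time $2^{\ell^c}$. The machine uses the same real constants.*

**Remarks.** (1) In particular the node puts every problem of $NP_{\mathbb R}$ in polynomial time.

(2) An ordinary machine needs exponential time for (a). The curve $y=x^{2^{2^k}}$ has a defining formula of length $O(k\log k)$ (Davenport–Heintz [1988]). A machine deciding it in $T$ steps must test a nonzero polynomial of degree $2^{O(T)}$ which vanishes on it (compare Cucker [1992]). So the node cannot be removed in general. This does not contradict the expectation in Bez IV, which concerns particular algorithms.

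(3) The closest earlier work is Koiran–Perifel [2009]. They show that fast evaluation of polynomials whose coefficients are computable in polynomial space would put parallel polynomial time over $\mathbb R$ in $P_{\mathbb R}$. Their method, after Grigoriev [2000], makes a number of tests logarithmic in the number of sign conditions. For (a) and (b) that is exponentially many tests, and we use Theorem C below instead.

(4) In our homogeneous calls the projective zero is known in advance. The answer is carried by the length of the representative to which Newton's method converges.

(5) The answers are read from extremely small numbers. Nothing here is a practical algorithm.

### 1B. Stable Manifolds and Square Systems.

As in Bez IV, let $W^s_\zeta$ be the set of points whose Newton iterates converge to $\zeta$. When $m=n$, one can tell whether two points passing the α-test have the same associated zero by iterating a few times (Hauenstein–Sottile [2012]). One spare variable changes this.

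**Theorem B1.** *Consider pairs $(f,x)$ where $f:\mathbb R^{n+1}\to\mathbb R^n$ is quadratic with coefficients in $\{0,\pm1,\pm2\}$, $0$ is a regular zero of $f$, $x$ is rational, and $\alpha(f,x)<\eta$. Under polynomial time many-one reductions,*

(a) *deciding whether $x\in W^s_0$ is EXPSPACE-hard;*

(b) *deciding whether the last coordinate of the associated zero is positive is hard for doubly exponential time.*

*This remains true for pairs on which Newton's method reaches the zero in finitely many steps.*

**Theorem B2.** *Suppose a set of binary words is decided in polynomial time by a machine with rational constants and a sixth node. Suppose that in every call $m=n$ and $Df(\zeta)$ is invertible. Then the set is decided in polynomial time by an ordinary machine over $\mathbb R$ with rational constants.*

**Remarks.** (1) The sets in Theorem B2 lie in the counting hierarchy, by Allender et al. [2009], and so in PSPACE. With one spare variable, Theorem B1(b) gives all of doubly exponential time.

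(2) Theorem B2 is included for contrast. Its method is that of Tiwari [1992] and Allender et al. [2009]; see also Meiburg [2026] for radicals.

(3) Clemente et al. [2023] prove that it is PSPACE-hard to decide whether a coordinate vanishes along a whole orbit of a polynomial map. Our proof of B1(a) gives EXPSPACE-hardness for that problem too. Positivity along such an orbit is undecidable (arXiv:2612.22225). That concerns the signs of individual iterates, whereas the node sees only a limit.

(4) We do not know whether the problem in B1(a) is decidable.

### 1C. The Number of Branchings.

The proof of Theorem A has two parts. First, one quadratic call finds the sign of the result of a very long computation, provided that the computation never branches on real data. Second, very little branching is ever needed.

**Theorem C.** *Membership in a semialgebraic subset of $\mathbb R^n$ defined over $\mathbb Q$ can be decided by asking, adaptively, for the signs $(+,0,-)$ of at most $(n+1)(n+3)$ integer polynomials.*

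That some bound depending only on $n$ exists follows from Bröcker [1991]. We need a polynomial bound and tests which can be constructed. The underlying idea is classical: a real place of $\mathbb R(X_1,\dots,X_n)$ is compatible with at most $2^n$ orderings (Baer–Krull and Abhyankar; see Bochnak–Coste–Roy [1998]). Section 4 gives a quantitative version.

## 2. Newton's Method Runs a Loop.

A *loop* consists of registers $s_1,\dots,s_m$, their initial values $a\in\mathbb R^m$, and a nonempty list of instructions

$$s_i\leftarrow s_j\circ s_k,\qquad \circ\in\{+,-,\times,/\}.$$

The list is executed in repeated passes. The loop *stops with value $w$* if, for some $k_0$, the following hold:

- no division by zero occurs in the first $k_0$ passes;
- $s_1=0$ at the end of each pass before the $k_0$-th;
- $s_1=1$ and $s_2=w$ at the end of pass $k_0$.

**Proposition 1.** *From a loop one can construct the following, in time polynomial in its number of registers and instructions. In each case $\alpha<\eta$ at the starting point, and the conclusion holds whenever the loop stops with value $w$.*

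(a) *A system $f$ as in Theorem B1 and a point $x$, from which Newton's method reaches $(0,\dots,0,cw)$ in finitely many steps, for some $c>0$.*

(b) *Two homogeneous calls whose associated zeros have last coordinates $z_+$, $z_-$, where $z_--z_+$ has the sign of $w$.*

*If $a$ is rational, the data are rational and of polynomial bit size.*

**Proof.** Represent the registers by $u=(u_0,\dots,u_m)=t(1,s_1,\dots,s_m)$ with $t\ne0$. Each instruction is then a homogeneous quadratic map $u\mapsto u'$:

$$\begin{array}{lll}
s_i\leftarrow s_j\pm s_k: & u_i'=u_0(u_j\pm u_k), & u_l'=u_0u_l\ \ (l\ne i),\\
s_i\leftarrow s_js_k: & u_i'=u_ju_k, & u_l'=u_0u_l\ \ (l\ne i),\\
s_i\leftarrow s_j/s_k: & u_i'=u_0u_j, & u_l'=u_ku_l\ \ (l\ne i).
\end{array}$$

Call these maps $Q_1,\dots,Q_{L-1}$, in order, and let $Q_L(u)=(u_0-u_1)u$. For $y=(y^1,\dots,y^L)\in\mathbb R^M$, made of $L\ge2$ blocks in $\mathbb R^{m+1}$, put

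$$Q(y)=\big(Q_L(y^L),Q_1(y^1),\dots,Q_{L-1}(y^{L-1})\big),\qquad R_0(y)=y^L_1y^L_0,\qquad R_1(y)=y^L_1y^L_2 .$$

Let $y_0$ have first block $t_0(1,a)$, with $t_0>0$, and other blocks zero. The orbit of $y_0$ under $Q$ carries one nonzero block around the cycle, executing the loop. Along it $R_0=R_1=0$, until the last block of pass $k_0$ is reached. There

$$Q=0,\qquad R_0=\tau,\qquad R_1=\tau w,\qquad\text{for some }\tau>0.$$

If $y$ is supported in one block, then $Q(y)$ is supported in a different block. Hence $DQ(y)^2=0$. Moreover, Euler's identity gives, for every quadratic form $S$ which involves just one block,

$$(1)\qquad DS(y)\,(Q(y)-y)=-2S(y).$$

This applies to $R_0$, $R_1$ and the coordinates of $Q$.

(a) Let

$$f(y,p,q,z)=\big(y+Q(y),\ p+R_0(y),\ q+R_1(y)-zp\big),\qquad x=(y_0,0,0,0).$$

Consider a point $(y,0,0,0)$ with $y$ supported in one block. The derivative in $(y,p,q)$ is unipotent, and the derivative in $z$ is zero. So the kernel of $Df$ is the $z$-axis. By (1), $Df$ takes the vector $(Q(y)-y,R_0(y),R_1(y),0)$ to $-f$. This vector is orthogonal to the kernel, so

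$$N_f(y,0,0,0)=(Q(y),R_0(y),R_1(y),0).$$

Newton's method therefore follows the orbit and arrives at $(0,\tau,\tau w,0)$. From then on $y$ stays zero, and $(p,q,z)$ moves by Newton's method for $(p,\,q-zp)$. Two more steps give

$$(\tau,\tau w,0)\mapsto\Big(0,\frac{\tau^3w}{1+\tau^2},\frac{\tau^2w}{1+\tau^2}\Big)\mapsto\Big(0,0,\frac{\tau^2w}{1+\tau^2}\Big).$$

(b) Take variables $(y,v,p,z)$ with $v\in\mathbb R^M$. Let $R=R_0\pm R_1$, and let $f_\pm$ be the system

$$z(y+v)+Q(y),\qquad z^2(y+2v)+zQ(y)+\tfrac12zDQ(y)v,\qquad zp+R(y).$$

Start at $(y_0,0,0,1)$. Consider a point $(y,0,0,1)$ with $y$ supported in one block. The derivative in $(y,v,p)$ is invertible, since $I+DQ(y)$ and $I+\frac12DQ(y)$ are. Direct differentiation shows that the kernel is spanned by $(0,-y,0,1)$. By (1), $Df_\pm$ takes $(Q(y)-y,0,R(y),0)$ to $-f_\pm$, and this vector is orthogonal to the kernel.

So Newton's method again follows the orbit, and arrives at $(0,0,p,1)$ with $p=\tau(1\pm w)$. From then on $y=v=0$, and

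$$(p,z)\mapsto \frac{(p^3,z^3)}{p^2+z^2}.$$

If $|p|<1$, the limit of $z$ is $\prod_{k\ge0}(1+p^{2\cdot3^k})^{-1}$. This is strictly decreasing in $|p|$, and $|1+w|-|1-w|$ has the sign of $w$.

It remains to choose $t_0$. In either case the starting point is at distance $\|y_0\|$ from a regular zero $\xi$, namely $0$ or $(0,0,0,1)$. There $\|Df(\xi)^\dagger\|\le3$, so $\gamma(f,\xi)\le M^{O(1)}$. The last lemma of section 4 of Bez IV gives

$$\alpha\le \frac{u}{(1-4u+2u^2)^2},\qquad u=\|y_0\|\,\gamma(f,\xi)<1-\tfrac{\sqrt2}2 .$$

Take $t_0=\eta M^{-c}/(1+\|a\|^2)$ with a large universal integer $c$. Then $\alpha<\eta$. Also $\|y\|$ does not increase along the orbit, which gives $|p|<1$ in (b). □

## 3. Blind Programs; Proof of Theorem B1.

Call a quantity *moderate* if it is at most $2^{2^{\ell^c}}$. Here and below $c$ is a constant independent of the input, which may change from line to line. *Exponential space* means space $2^{\ell^c}$.

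A *blind program* is a Turing machine which reads a binary word of length at most $\ell^c$, works in exponential space, and halts. As it runs, it issues instructions $s_i\leftarrow s_j\circ s_k$ to $\ell^c$ real registers, which it never reads. The registers initially hold the real inputs and the numbers 0 and 1. The *result* is the final content of a specified register. We apply a blind program only to inputs on which it does not divide by zero.

**Proposition 2.** *Given the inputs of a fixed blind program, one can construct in polynomial time a loop which stops with the result of the program as its value. Hence the sign of the result is found in polynomial time with one quadratic call or two homogeneous calls.*

We need an exact clock. The idea of squaring the range of a counter at each stage is from Lipton [1976].

**Lemma 1.** *For $h\ge0$ there is a list of $O(h+1)$ instructions, with initial values 0 and 1, which in pass $k$ sets a register $e$ to 1 if $2^{2^h}$ divides $k$, and to 0 otherwise.*

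**Proof.** For $h=0$ use $e\leftarrow1-e$, starting from $e=1$. Given such a register $e$ of period $H$, append

$$e'\leftarrow eb,\qquad b\leftarrow e+(1-e)\,b\,\frac{j-i}{i},\qquad j\leftarrow(1-e')j+e,\qquad i\leftarrow(1-e)i+1,$$

starting from $b=i=j=1$. By induction on $k$, at the beginning of pass $k$,

$$1\le i,j\le H,\qquad k\equiv(j-1)H+i\pmod{H^2},\qquad b=\binom{j-1}{i-1}.$$

Indeed $e=1$ exactly when $i=H$, and in that case $b$ is 1 for $j=H$ and 0 for $j<H$. So $e'$ has the required values, with period $H^2$. □

**Proof of Proposition 2.** Store each half of each tape as an integer. The standard simulation (Fischer–Meyer–Rosenberg [1968]) replaces the Turing machine by a program with a fixed number of counters, whose values stay between 0 and $H=2^{2^h}$ for some $h\le\ell^c$.

Add polynomially many lines to load the input word and to select the real instruction being issued. Each line $\lambda$ is now an increment, a decrement, a jump on zero, a real instruction, or the halt. Record the current line by registers $b_\lambda\in\{0,1\}$.

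We execute one line every $H$ passes. Take the clock $e$ of period $H$, a new register $i$, and a register $r_C$ for each counter $C$. Initially $i=r_C=1$. One pass does the following.

1. Advance the clock, and put $r_C\leftarrow r_C(1-C/i)$ for each $C$.
2. Let $a_\lambda=eb_\lambda$. For all counters, line registers and real registers $v$ simultaneously, put $v\leftarrow v+\sum_\lambda a_\lambda(v_\lambda-v)$. Here $v_\lambda$ is the value which line $\lambda$ would give to $v$. For a jump, $r_C$ serves as the truth value of $C=0$. For a division, $s_j/s_k$ is written as $s_j/(a_\lambda s_k+1-a_\lambda)$.
3. Put $r_C\leftarrow e+(1-e)r_C$ and $i\leftarrow(1-e)i+1$.

When $e=0$, step 2 changes nothing. When $e=1$, we have $r_C=\prod_{i=1}^H(1-C/i)$, which is 1 if $C=0$ and 0 if $1\le C\le H$. So step 2 executes the current line exactly, and no division by zero is introduced. Let $s_1$ be the register of the halting line and $s_2$ that of the result. Proposition 1 gives the last assertion. □

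A blind program can also approximate the sign of a number of known size. Let $\phi(v)=\frac12(v+1/v)$.

**Lemma 2.** *If $2^{-B}\le|v|\le2^B$, then $|\phi^{B+j+1}(v)-\operatorname{sign}v|\le2^{-j}$.*

**Proof.** The map $\phi$ is odd, so let $v>0$. Then $1\le\phi(v)\le2^B$. For $v\ge1$ we have $0\le\phi(v)-1\le\frac12(v-1)$. □

**Proof of Theorem B1.** For (a), a blind program decides the given language of EXPSPACE, and has result 0 on acceptance and 1 on rejection. Apply Propositions 2 and 1(a).

For (b), let the language be decided in a moderate number $T$ of steps by a machine with two binary stacks and absorbing final states. Following Siegelmann–Sontag [1995], encode a stack $b_1b_2\dots$, top first, as $v=\sum(2b_i+1)4^{-i}$. Pushing and popping are affine maps. The numbers $v-\frac18$ and $v-\frac58$ have absolute value at least $\frac18$, and their signs give the top symbol or show that the stack is empty.

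Encode the state by a vector of zeros and a single one. The next configuration is then a fixed rational polynomial map of the present configuration and four signs. Let the integer $C\ge2$ be a Lipschitz constant for this map, in the maximum norm, on the cube of radius 2.

The blind program iterates the map $T$ times, using Lemma 2 to replace each sign by an approximation within $2^{-j}$, where $j=CT+4$. By induction the error after $k\le T$ steps is at most $C^k2^{-j}\le\frac1{16}$, so Lemma 2 always applies with $B=4$. The result is the coordinate of the accepting state minus $\frac12$. Apply Propositions 2 and 1(a). □

## 4. Proofs of Theorems C and A.

The *size* of a list of integer polynomials is the maximum of 2, the length of the list, the degrees, and the bit lengths of the coefficients. Rational functions are kept as unreduced fractions. We use the following theorem of Renegar [1992], Theorem 1.2.

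**(QE)** *Let a prenex formula have $v$ variables in all, and let its polynomials form a list of size $K$. It is equivalent to a disjunction of conjunctions of sign conditions, in which the number of conjunctions, their lengths, and the size of the list of polynomials are at most $K^{2^{O(v)}}$. For a formula of length $\ell$, this disjunction is computed in parallel time $2^{\ell^c}$.*

By Borodin [1977] it is then computed in exponential space.

Call a list of polynomials, or such a disjunction, *explicit* if it has moderate size and can be printed, from the input word, in exponential space. The output is not counted as space, and its bits are recomputed when needed. A blind program evaluates an explicit polynomial with a bounded number of extra registers, building each coefficient from its bits.

Fix $x\in\mathbb R^n$, $n\le\ell$. A number is *available* if it is the result of a blind program applied to $x$, the input word, and the answers to the tests made so far. A *test* asks for the sign of an available number.

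**Proposition 3.** *The truth at $x$ of an explicit disjunction of conjunctions of sign conditions is determined by at most $(n+1)(n+3)$ tests.*

Each construction below replaces a size $K$ by at most $K^{2^{O(n)}}$, and only $O(n)$ constructions are composed. So all sizes are at most $K^{2^{O(n^2)}}$, where $K$ is the original size, and one moderate bound serves for all of them. For positive numbers we write $a\asymp b$ if $|\log(a/b)|$ is moderate.

We first deal with polynomials which vanish at $x$.

**Lemma 3.** *Given an explicit list of polynomials, at most $n$ tests make available a number $\delta>0$ such that $\delta<|p(x)|$ for every $p$ in the list with $p(x)\ne0$.*

**Proof.** Use induction on $n$. For $n=0$ take $\delta=\frac12$.

Discard zero polynomials, let $P$ be the product of the rest, and test $P(x)$. Let $E=(2+\|x\|^2)^B$, with $B$ moderate and large enough that $E$ exceeds the absolute values of the polynomials to be bounded. If $P(x)\ne0$, take $\delta=|P(x)|/E$, where $E$ bounds the product of all the factors but one.

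Suppose $P(x)=0$. Make a substitution $X_j\to X_j+c_jX_n$ for $j<n$, with integers $0\le c_j\le\deg P$, after which the leading coefficient of $P$ in $X_n$ is constant. Write $x=(x',x_n)$ in the new coordinates. For each $p$ let

$$R_p(X',T)=\operatorname{Res}_{X_n}(P,\,T-p).$$

Then $R_p(x',T)$ is a nonzero multiple of $\prod_\xi(T-p(x',\xi))$, where $\xi$ runs over the roots of $P(x',\cdot)$. So $p(x)$ is one of its roots.

Apply the induction hypothesis to the coefficients in $T$ of all the $R_p$, obtaining $\delta'$. The nonzero coefficients of $R_p(x',T)$ have absolute value between $\delta'$ and $E$. By Cauchy's bound, its nonzero roots exceed $\delta=\delta'/(\delta'+E)$ in absolute value.

Iterated products and determinants of integer polynomials are computable in space polylogarithmic in their dense length (Berkowitz [1984], Borodin [1977]). The space needed adds over the $n$ levels, so all the lists are explicit. □

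Next, any $n+1$ nonzero values satisfy an approximate multiplicative relation.

**Lemma 4.** *Let $p_0,\dots,p_n$ belong to a list of moderate size $K$, with all $p_j(x)\ne0$. Let $A=((n+1)K)^n$. There are integers $a_j$, not all even, with $|a_j|\le A$ and*

$$\prod_j|p_j(x)|^{a_j}\asymp1 .$$

**Proof.** The $(A+1)^{n+1}$ products $\prod p_j^{b_j}$, $0\le b_j\le A$, lie in a space of dimension at most $((n+1)AK+1)^n\le A(A+1)^n$. So they satisfy a nontrivial linear relation. By Cramer's rule its coefficients may be taken to be integers of moderate bit length.

Evaluate the relation at $x$. Its largest term, in absolute value, is at most $(A+1)^{n+1}$ times the next largest. Dividing one by the other gives the assertion, with exponents which are not all zero. Now divide the exponents by the largest power of 2 which divides them all. □

The next lemma finds the size of the largest of many numbers with $n+1$ tests. The use of a rapidly increasing sequence as a generic point is familiar from the Witness Theorem of Blum–Cucker–Shub–Smale [1998].

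**Lemma 5.** *Let $U_1,\dots,U_J$ be integer polynomials in $n\ge1$ variables, forming a list of size at most $K$. Put $B=K^{2^{cn}}$, for a suitable universal $c$, and $t_j=2^{B^{j+1}}$. There is $B'\le K^{2^{O(n)}}$ such that for all $x\in\mathbb R^n$*

$$2^{-B'}\max_i|U_i(x)|\ \le\ \sum_{j=0}^n\Big|\sum_it_j^{\,i}\,U_i(x)\Big|\ \le\ 2^{B'}\max_i|U_i(x)|.$$

**Proof.** The upper bound is clear. We may assume that $U=(U_1,\dots,U_J)$ is not identically zero. For arbitrary $t\in\mathbb R^{n+1}$ put

$$\kappa(t)=\inf_{U(x)\ne0}\ \frac{\sum_j\big(\sum_it_j^{\,i}U_i(x)\big)^2}{\sum_iU_i(x)^2}.$$

The closure $Y$ of the image of $U/\|U\|$ is a compact semialgebraic set of dimension at most $n$. We have $\kappa(t)=0$ if and only if, for some $u\in Y$, every $t_j$ is a root of the nonzero polynomial $\sum u_iT^i$. Each $u$ allows only finitely many $t$. So $Z=\{\kappa=0\}$ has dimension at most $n$, and has empty interior in $\mathbb R^{n+1}$.

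The set $Z$ is defined by a formula with $2n+2$ variables. By (QE), if $c$ is large, it is described by polynomials of size less than $B$. Since $Z$ has empty interior, each of its points is a zero of some nonzero polynomial among these.

No such polynomial vanishes at $t_j=2^{B^{j+1}}$. Indeed its monomials become distinct powers of $2^B$, while its coefficients are less than $2^{B-1}$ in absolute value. Thus $\kappa(t)>0$ for this $t$.

Finally apply (QE) to the formula in $\epsilon$ which says $\epsilon\le\kappa(t)$. It shows that $\kappa(t)$ is a root of a nonzero integer polynomial of size $K^{2^{O(n)}}$. Cauchy's bound finishes the proof. □

**Lemma 6.** *Let $p_1,\dots,p_J$ be an explicit list with all $p_i(x)\ne0$. After $n(n+1)$ tests, a blind program can compute, for any $i$, a number $\nu_i$ which has the sign of $p_i(x)$ and satisfies $|\nu_i|\asymp1$.*

**Proof.** We construct lists $\mathcal L_r$, $\mathcal M_r$, $0\le r\le n$, of rational functions which are defined and positive at $x$. We use the same letter for a function and its value at $x$.

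Let $\mathcal L_0$ consist of the $p_i^2$. Given $\mathcal L_r$, let $\mathcal M_r$ consist of all products

$$m_0^{a_0}\cdots m_n^{a_n},\qquad m_j\in\mathcal L_r,\quad |a_j|\le A,$$

where $A$ is given by Lemma 4 for the list of the $p_i$. Put

$$\nu_{r,i}=\sum_{m\in\mathcal M_r}\frac{p_i\,m}{p_i^2+m^2},\qquad \rho_{r,i}=\min_{m\in\mathcal M_r}\max\Big(\frac{|p_i|}m,\frac m{|p_i|}\Big).$$

Every term of $\nu_{r,i}$ has the sign of $p_i$. Therefore

$$(2)\qquad \frac1{2\rho_{r,i}}\le|\nu_{r,i}|\le\frac{\#\mathcal M_r}{\rho_{r,i}}.$$

Let $\rho_r=\max_i\rho_{r,i}\ge1$, attained at $i=i_r$. The index $i_r$ is used only in the analysis.

For $r<n$, bring the functions $1/\nu_{r,i}$ to a common denominator which is nonzero at $x$. Apply Lemma 5 to the numerators, using an a priori bound for their size. With (2) this gives

$$g_r:=\sum_{j=0}^n\Big|\sum_i\frac{t_j^{\,i}}{\nu_{r,i}}\Big|\ \asymp\ \rho_r .$$

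Test the $n+1$ inner sums. Once the answers are recorded, $g_r$ is the value of a definite rational function. Let $\mathcal L_{r+1}$ consist of $m$, $mg_r$ and $m/g_r$, for $m\in\mathcal M_r$.

One such round replaces a size $K$ by $K^{2^{O(n)}}$. A member of $\mathcal M_r$ has a name of exponential length, and is a product of a moderate number of factors $p_i^{\pm2}$ and $g_j^{\pm1}$, $j<r$. So a blind program can run through $\mathcal M_r$. It computes $g_0,g_1,\dots$ in turn, keeping each in a register, and hence it computes any $\nu_{r,i}$ and the tested sums.

We claim that $\rho_n\asymp1$. Since $\mathcal L_r\subset\mathcal M_r\subset\mathcal L_{r+1}$, the $\rho_r$ do not increase. For $j<n$ we have $|p_{i_j}|=m\rho_j^{\pm1}$ for some $m\in\mathcal M_j$. Hence

$$(3)\qquad \mathcal L_{j+1}\text{ contains an element }\asymp|p_{i_j}|.$$

Apply Lemma 4 to $p_{i_0},\dots,p_{i_n}$, and let $r$ be the last index for which $a_r$ is odd. Multiplying the relation by $|p_{i_r}|$ gives

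$$|p_{i_r}|\ \asymp\ \prod_{j<r}|p_{i_j}|^{a_j}\cdot\big(p_{i_r}^2\big)^{(a_r+1)/2}\cdot\prod_{j>r}\big(p_{i_j}^2\big)^{a_j/2}.$$

The exponents are integers of absolute value at most $A$. By (3), the right side is $\asymp$ an element of $\mathcal M_r$. So $\rho_r=\rho_{r,i_r}\asymp1$, which proves the claim. By (2) we may take $\nu_i=\nu_{n,i}$. □

**Proof of Proposition 3.** Obtain $\delta$ from Lemma 3. Regard the $p\pm\delta$, for $p$ in the given list, as polynomials in $n+1$ variables. None of them vanishes at $(x,\delta)$. If $\sigma^\pm$ is the sign of $p(x)\pm\delta$, the truth values of $p>0$, $p=0$ and $p<0$ are

$$\tfrac12(1+\sigma^-),\qquad \tfrac12(\sigma^+-\sigma^-),\qquad \tfrac12(1-\sigma^+).$$

The number of conjunctions true at $x$ is thus a sum of a moderate number of products. Each product has a moderate number of factors, each equal to 0 or 1 and affine in the signs.

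By Lemma 6 in $n+1$ variables, and Lemma 2, a blind program can approximate each sign within $2^{-j}$ for any moderate $j$. So it can compute this sum with error less than $\frac14$. One last test compares the sum with $\frac12$. The number of tests is at most

$$n+(n+1)(n+2)+1=(n+1)(n+3).\qquad\square$$

**Proof of Theorem C.** A single formula is explicit once $\ell$ is large, and the number of tests does not depend on $\ell$. Each tested number is the value of a fraction of integer polynomials. This fraction is determined by the previous answers, and its denominator is nonzero at $x$. Test the product of its numerator and denominator. □

**Proof of Theorem A.** By Proposition 2, each test in Proposition 3 is made in polynomial time, with calls of either kind. It remains to supply an explicit disjunction. For (a) this is (QE).

For (b), treat the constants of the machine as further inputs. A machine running for $T=2^{\ell^c}$ steps has at most $2^T$ computation paths. Along each path, the tested quantities are fractions whose numerators and denominators have straight line programs of length $O(T)$. These polynomials have moderate size.

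Their coefficients are computed by recursion along the program. The recursion has depth $O(T)$ and uses exponential space at each level, hence exponential space in all. Take the disjunction, over accepting paths, of the conjunction of the outcomes of the tests along the path. □

## 5. Proof of Theorem B2.

We use the following bound of Basu–Roy [2010]. If a real algebraic set in $\mathbb R^v$ is defined by a list of integer polynomials of size $K$, then the ball of radius $2^{K^{O(v)}}$ about the origin meets each of its connected components. In particular the ball contains all its isolated points.

Let the machine run for $T\le\ell^c$ steps on a binary word. Introduce an unknown for each number it produces. An arithmetic operation gives one equation. A call gives the equations $f(\zeta)=0$, in which the coefficients of $f$ are earlier unknowns.

Each new group of unknowns is locally determined by the earlier ones, so the actual values form an isolated solution. This stays true if we adjoin unknowns for the reciprocals of the nonzero values and, at each call, for $Df(\zeta)^{-1}$, $Df(x_0)^{-1}$ and $x_1$. The system has polynomial size and polynomially many unknowns. Hence all these numbers are moderate in absolute value.

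It follows that at each call $\|Df^{-1}\|$ is moderate on a ball about $\zeta$ whose radius has moderate reciprocal. By $(*)$, the iterates $x_k$ lie in this ball for $k\ge k_0$, where $k_0\le\ell^c$. Adjoin unknowns for $x_k$ and $Df(x_k)^{-1}$, $k<k_0$, and apply the bound again. We obtain one moderate bound for $\|x_k\|$ and $\|Df(x_k)^{-1}\|$, valid for every call and for all $k$.

So there is $\Lambda=2^{2^{\ell^c}}$ with the following properties.

- Each arithmetic operation of the run, and each Newton step $(f,x_k)\mapsto x_{k+1}$, is $\Lambda$-Lipschitz on the ball of radius $1/\Lambda$ about its true arguments.
- At each call, $\|x_k-\zeta\|\le\Lambda2^{-2^k}$ for all $k$.
- Each nonzero number tested has absolute value greater than $2/\Lambda$.

The new machine computes $\Lambda$ by repeated squaring. It replaces each call by $r$ Newton steps, and each test $v\ge0$ by $v>-1/\Lambda$. As long as it follows the original path and its errors are below $1/\Lambda$, those errors are at most

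$$T\,\Lambda^{(r+1)T+1}\,2^{-2^r}.$$

For a suitable $r$, polynomial in $\ell$, this is less than $1/\Lambda$. By induction every test has its original outcome. □
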